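# OPTIMAL RATES FOR GLOBAL OPTIMIZATION IN $\mathbb R^d$ FROM NOISY GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of finding a global minimum of a function $U$ on $\mathbb R^d$ from $n$ sequentially placed noisy measurements of $\nabla U$ is studied. The function has a Lipschitz gradient and attains its minimum, but need not be convex. For martingale difference noise of bounded variance, the minimax expected excess value of a final estimate is shown to have exact order $n^{-1/2}$ for $d=1$, $(n^{-1}\log n)^{1/2}$ for $d=2$, and $n^{-2/(d+2)}$ for $d\ge3$. When the excess value is instead averaged over the measurement points, the exact order is $n^{-1/3}$ for $d\le4$ and $n^{-2/(d+2)}$ for $d\ge4$. The constants depend on $d$, on the Lipschitz and noise bounds, and on the size of a region containing a minimizer, but the algorithms are not told this region. Both results extend to decaying bias, and the first to growing variance.

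**Key words.** global optimization, stochastic gradients, minimax rates, oracle complexity, sequential design

**AMS subject classifications.** 90C26, 62L05, 62L20, 68Q25

## 1. Introduction

This paper determines how fast a global minimum of a smooth nonconvex function $U$ on $\mathbb R^d$ can be found from measurements

$$Y_k=\nabla U(X_k)+\xi_k \tag{1.1}$$

taken at sequentially chosen points $X_k$. Building on [2] and [3], Gelfand and Mitter [1] analyzed the annealing recursion

$$X_{k+1}=X_k-a_kY_k+b_kW_k, \tag{1.2}$$

where $W_k$ is artificial Gaussian noise. Under growth conditions on $U$, with $a_k=A/k$, $b_k^2=B/(k\log\log k)$ and $B/A$ large, they proved convergence in probability to the global minimizers. Three features of their theorem set the terms of the present work. Values of $U$ are never observed. The errors $\xi_k$ may be dependent, biased, and of growing variance. No region containing a minimizer is specified beforehand.

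Annealing converges slowly. Its fluctuations about a nondegenerate minimizer are governed by the temperature $b_k^2/a_k$, which decays at best logarithmically [4]. For general $U$, the later quantitative bounds [5], [6] require a number of steps exponential in the reciprocal of the accuracy. The algebraic rate in [7] uses values of $U$. It is natural to ask what the information (1.1) permits when the algorithm is unrestricted.

We answer this up to constant factors for functions with Lipschitz gradient, under two criteria. The first is the excess of $U$ over its minimum at a final estimate. The second is the average excess at the points $X_k$ themselves, which are the points that converge in [1]. For unbiased noise of bounded variance the minimax rates are as follows.

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| final estimate | $n^{-1/2}$ | $(n^{-1}\log n)^{1/2}$ | $n^{-2/5}$ | $n^{-2/(d+2)}$ |
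| average over iterates | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-2/(d+2)}$ |

To our knowledge these rates are new. On a known cube, the rate with exact information is $n^{-2/d}$ [8], and with noisy function values it is $n^{-2/(d+4)}$ up to logarithms [9], [10]. The sharp nonconvex bounds for stochastic gradients in [11] concern stationary points. The closest earlier model is that of Di Castro, Gentile, and Mannor [12], who seek the best vertex of a graph from bounded noisy differences along its edges. Their bound, applied to a grid, corresponds to the rate $n^{-2/(d+3)}$ up to logarithms.

The main difficulties arise in dimensions two and four. Values of $U$ must be recovered by integrating gradients, and in the plane every spatial scale contributes equally to the variance (compare [13]). The error of a reconstruction then resembles a Gaussian free field, whose maximum exceeds its typical value by a factor $\sqrt{\log n}$ [14]. We avoid this factor with a greedy allocation that never needs a uniformly accurate reconstruction. Under the second criterion, comparing two wells also requires expensive measurements on the barrier between them. In dimension four, barriers of every scale can be equally expensive. A Carleson packing estimate shows that they cannot all be so at once, and no logarithm appears.

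Several ingredients have precedents. For finitely many unrelated alternatives, the logarithm in a union bound can be removed by median elimination [15] or by greedy sampling [16]. The corresponding question for linear bandits is studied in [17]. Our rule of investing in several precisions simultaneously is modeled on greedy covering algorithms [18]. We also use medians of means [8] and the familiar scheme of refining promising cells [9]. The exponent $1/3$ has the same origin as in partial monitoring [19].

Section 2 states the two theorems and derives them from three lemmas. The selection procedure is constructed in § 3, the cost of exploration is controlled in § 4, and the lower bounds are proved in § 5.

## 2. Main results

An algorithm chooses each $X_k$, $k\ge1$, from the earlier measurements and from auxiliary random numbers, each independent of everything preceding it. After $n$ measurements it may report a point $\hat X_n$. Let $\mathcal F_k$ describe the history up to and including the choice of $X_k$. Fix $M,R,\beta>0$ and $0\le\gamma<1$. Our conditions are the following.

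**(A1)** $\nabla U$ is $M$-Lipschitz on $\mathbb R^d$, and $U$ attains its global minimum at some $x^*\in[-R,R]^d$.

**(A2)** $E\{|\xi_k|^2\mid\mathcal F_k\}\le M^2k^\gamma$ and $|E\{\xi_k\mid\mathcal F_k\}|\le Mk^{-\beta}$ w.p.1.

Condition (A2) is condition (B1) of [1] with $\alpha=-\gamma$. Write $\Delta=U-\min U$ and

$$\mathcal E_n=\inf\sup E\,\Delta(\hat X_n),\qquad \mathcal R_n=\inf\sup\frac1n\sum_{k=1}^nE\,\Delta(X_k).$$

The infima are over algorithms, and the suprema are over functions and noise satisfying (A1) and (A2). Put $\bar d=\max(d,4)$ and

$$r_1(N)=N^{-1/2},\qquad r_2(N)=(N^{-1}\log N)^{1/2},\qquad r_d(N)=N^{-2/(d+2)}\quad(d\ge3).$$

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,M,R,\beta,\gamma$.

**THEOREM 1.** *Under* (A1) *and* (A2), *for all large $n$,*

$$c\,\big(r_d(n^{1-\gamma})+n^{-\beta}\big)\le\mathcal E_n\le C\,\big(r_d(n^{1-\gamma})+n^{-\beta}\big).$$

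*The upper bound is attained by an algorithm that uses $d,\beta,\gamma,n$ but neither $M$ nor $R$.*

**THEOREM 2.** *Under* (A1) *and* (A2) *with $\gamma=0$, for all large $n$,*

$$c\,\big(n^{-2/(\bar d+2)}+n^{-\beta}\big)\le\mathcal R_n\le C\,\big(n^{-2/(\bar d+2)}+n^{-\beta}\big).$$

*The upper bound is attained by a single algorithm that uses $d,M,\beta$ but neither $R$ nor $n$.*

*Remark.* Apart from the term $n^{-\beta}$, the lower bounds use independent centered Gaussian errors. Taking $\gamma=0$ and $\beta=1$ therefore gives the table in § 1. The upper bound in Theorem 1 uses (A1) only through $|\nabla U(x)|\le C(1+|x|)$ and $\Delta(x)\le C|x-x^*|^2$ near $x^*$. It thus applies, with a constant depending on $U$, to every function covered by [1, Thm. 4].

The proofs rest on three lemmas. The first needs some notation. A *design* consists of:

- a half-open cube $\Gamma$, divided into $2^{Ld}$ congruent *cells* $e$;
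- a positive integer sample size $s_e$ and a positive integer *price* $\kappa_e$ for each cell;
- a nonempty set $\mathcal A$ of cells, called *candidates*.

For a cell $x$, let $\Gamma=Q_0(x)\supset\dots\supset Q_L(x)=x$ be the cubes obtained by successive bisection. A cube $Q$ has side $\ell(Q)$ and volume $|Q|$, and $u(Q)$ denotes the average of $\Delta$ over $Q$. Set

$$w(Q)=\ell(Q)^{2-2d}\sum_{e\subset Q}\frac{|e|^2}{s_e},\qquad v=\max_{x\in\mathcal A}\sum_{j<L}w(Q_j(x)),\qquad T=\sum_e\kappa_es_e. \tag{2.1}$$

A *draw* from $e$ consists of 31 measurements, each at a newly generated uniform point of $e$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**LEMMA 1.** *Suppose that $U$ is $C^1$ and that measurements in $\Gamma$ satisfy $E\{|Y_k|^2\mid\mathcal F_k\}\le\tau^2$ and $|E\{\xi_k\mid\mathcal F_k\}|\le b$. Let $\eta=\tau\sqrt v+b\,\ell(\Gamma)$. The following procedures exist. They depend only on the design, and the constants depend only on $d$.*

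(a) *From $s_e$ draws in each cell one computes numbers $\tilde u(x)$ such that $\|\tilde u(x)-u(x)+u(\Gamma)\|_{32}\le C\eta$ for each $x\in\mathcal A$.*

(b) *A sequential procedure selects $\hat x\in\mathcal A$ with $\|u(\hat x)-\min_{\mathcal A}u\|_{32}\le C\eta$. On every sample path, its numbers $n_e$ of draws satisfy*

$$\sum_e\kappa_en_e\le3T,\qquad \sum_e\kappa_en_ef_e\le CT^{3/4}\Big(\sum_e\kappa_es_ef_e^4\Big)^{1/4}\quad\text{for all }f_e\ge0. \tag{2.2}$$

Thus selecting the best candidate is no harder than evaluating one candidate, however many there are.

**LEMMA 2.** *Let $J\ge0$ be an integer. Assume* (A1) *with $M=1$, and suppose that $E\{|\xi_k|^2\mid\mathcal F_k\}\le1$ and $|E\{\xi_k\mid\mathcal F_k\}|\le4^{-J}$. There is a procedure, depending only on $d$ and $J$, that takes at most $C_12^{(\bar d+2)J}$ measurements, where $C_1=C_1(d)$, and returns a cube $\hat P$ such that*

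$$E\sum_k\Delta(X_k)\le C2^{\bar dJ},\qquad E\,u(\hat P)\le C4^{-J}.$$

**LEMMA 3.** *For large $n$ we have $\mathcal E_n\ge c\,r_d(n^{1-\gamma})$ and $\mathcal E_n\ge cn^{-\beta}$. If $\gamma=0$, then also $\mathcal R_n\ge cn^{-1/3}$.*

*Proof of Theorem 1.* The lower bound is contained in Lemma 3.

For the upper bound, ignore the first $\lfloor n/2\rfloor$ measurements. Group the others into blocks of length $\lceil n^\gamma\rceil$, take each block at one point, and treat its average as a single measurement. This gives $N\asymp n^{1-\gamma}$ measurements whose errors have conditional second moment at most $C$ and conditional bias at most $Cn^{-\beta}$.

Let $N_m=\lfloor2^{-m-2}N\rfloor$. For every $m\ge0$ with $N_m\ge93^{d+2}$, apply Lemma 1(b) on $[-2^m,2^m)^d$ with all cells as candidates and

$$2^L\le N_m^{1/(d+2)}<2^{L+1},\qquad\kappa_e=1,\qquad s_e=\lfloor N_m2^{-Ld}/93\rfloor.$$

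This takes at most $N_m$ measurements. Let $x_m$ be a uniform point of the selected cell.

Let $m^*$ be the least $m\ge0$ with $2^m>R$. It is among the indices used when $n$ is large. For this index,

$$\tau\le C,\qquad v\le\frac CN\sum_{j<L}2^{j(d-2)}\le Cr_d(N)^2,\qquad\min_{\mathcal A}u\le C4^{-L}\le Cr_d(N).$$

Hence

$$E\,\Delta(x_{m^*})\le C\big(r_d(N)+n^{-\beta}\big). \tag{2.3}$$

It remains to choose among the $x_m$. Estimate $U(x_m)-U(0)$ by the average $H_m$ of $\langle x_m,Y\rangle$ over $N_m$ further measurements at uniform points of the segment $[0,x_m]$. The total number of measurements is at most $2\sum N_m\le N$. Put $\delta=N^{-1/2}+n^{-\beta}$. Since $|\nabla U|\le C2^m$ on the segment, the error $z_m$ of $H_m$ satisfies

$$Ez_m^2\le C\big(16^m/N_m+4^mn^{-2\beta}\big)\le C\,32^m\delta^2.$$

Let $\hat X_n$ be the point $x_m$ that minimizes $H_m+64^m\delta$. Then

$$\Delta(\hat X_n)\le\Delta(x_{m^*})+|z_{m^*}|+64^{m^*}\delta+\sum_m\big(|z_m|-64^m\delta\big)_+ .$$

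The $m$th summand has expectation at most $Ez_m^2/(64^m\delta)\le C2^{-m}\delta$. Together with (2.3), this proves the theorem. □

*Proof of Theorem 2.* Reporting a uniformly chosen iterate shows that $\mathcal R_n\ge\mathcal E_n$. The lower bound therefore follows from Lemma 3.

For the upper bound, divide $U$ and the measurements by $M$. We may replace $\beta$ by $\min(\beta,1/3)$ without changing the order of the bound. Split time into epochs $N\le k<2N$, where $N=1,2,4,\dots$. If $N<C_1$, measure at the origin. Otherwise let $J$ be the largest integer with

$$C_12^{(\bar d+2)J}\le N\qquad\text{and}\qquad4^{-J}\ge N^{-\beta}.$$

Run the procedure of Lemma 2 and spend the rest of the epoch at a uniform point of $\hat P$. The expected sum of $\Delta(X_k)$ over the epoch is at most

$$C2^{\bar dJ}+CN4^{-J}\le CN4^{-J}\le CN\big(N^{-2/(\bar d+2)}+N^{-\beta}\big).$$

These bounds grow geometrically with the epoch. Summing over $N\le n$ completes the proof. □

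## 3. Proof of Lemma 1

The procedure repeatedly takes the candidate that currently looks best and attributes the error in its estimate to a few cells. Those cells receive further draws, so no cell can be held responsible too often. On average, the error of the apparent winner is then comparable to the error attached to a typical cell.

We may assume $L\ge1$. Consider any sequential rule that starts with $s_e$ draws from each cell and then makes a bounded number of further draws. At any moment after the initial draws, the *rank* of $e$ is the largest integer $r\ge0$ such that $e$ has received at least $4^rs_e$ draws. The following claims hold for every such rule.

**CLAIM 1.** *Let $x$ be any cell, let $P=Q_i(x)$ and $P'=Q_{i'}(x)$ with $i<i'$, and put $V=\sum_{i\le j<i'}w(Q_j(x))$. For each $r\ge0$ there is an estimate $H_r(P,P')$, available once all cells of $P$ have rank at least $r$, such that*

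$$|H_r(P,P')-u(P')+u(P)|\le Z_r(P,P')+Cb\,\ell(P).$$

*The random variable $Z_r(P,P')\ge0$ is defined whether or not the estimate becomes available, and $\|Z_r(P,P')\|_{32}\le C\tau2^{-r}\sqrt V$.*

**CLAIM 2.** *At every moment one can compute, for each $x\in\mathcal A$, a number $\hat u(x)$, a finite set $I(x)$ of ranks, and a cell $e_r(x)$ of rank $r$ for each $r\in I(x)$, such that*

$$|\hat u(x)-u(x)+u(\Gamma)|\le Cb\,\ell(\Gamma)+\sum_{r\in I(x)}\min\{\zeta_r(x),\zeta_r(e_r(x))\}. \tag{3.1}$$

*The random variables $\zeta_r(e)\ge0$ do not depend on the moment, and $\|\zeta_r(e)\|_{32}\le C\tau2^{-r}\sqrt v$ for every cell $e$.*

Assume the claims for now. Part (a) follows by taking $\tilde u(x)=H_0(\Gamma,x)$.

For (b), make the initial draws and set a counter to zero for each pair $(e,r)$. Then perform $T$ rounds. In round $t$, choose a candidate $x_t$ minimizing $\hat u$. For each $r\in I(x_t)$, increase the counter of $(e_r(x_t),r)$ by one. Whenever the counter of a pair $(e,r)$ reaches a multiple of $2^r\kappa_e$, make one draw from $e$. Finally, report $\hat x=x_\sigma$, where $\sigma$ is uniform on $\{1,\dots,T\}$ and independent of the run.

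The counter of $(e,r)$ advances only while $e$ has rank $r$. It therefore triggers $n_{e,r}\le4^{r+1}s_e$ draws, and its final value is at most $4\cdot8^r\kappa_es_e$. Let $\chi_r$ equal $\zeta_r(e_r(x_\sigma))$, evaluated in round $\sigma$, if $r\in I(x_\sigma)$, and zero otherwise. Then

$$E\chi_r^{32}\le\frac1T\sum_e4\cdot8^r\kappa_es_e\,E\zeta_r(e)^{32}\le4\cdot8^r\big(C\tau2^{-r}\sqrt v\big)^{32}. \tag{3.2}$$

Let $x^\circ$ minimize $u$ on $\mathcal A$. In round $\sigma$ we have $\hat u(\hat x)\le\hat u(x^\circ)$. Apply (3.1), using the first term of the minimum for $x^\circ$ and the second for $\hat x$. This gives

$$0\le u(\hat x)-u(x^\circ)\le Cb\,\ell(\Gamma)+\sum_r\zeta_r(x^\circ)+\sum_r\chi_r .$$

By (3.2) the right side has $L^{32}$ norm at most $C\eta$, because $\sum_r8^{r/32}2^{-r}<\infty$.

For each $r$, at most one counter advances per round, so $\sum_e\kappa_en_{e,r}\le2^{-r}T$. Since $n_e=s_e+\sum_rn_{e,r}$, the first inequality of (2.2) follows. By Hölder's inequality,

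$$\sum_e\kappa_en_{e,r}f_e\le(2^{-r}T)^{3/4}\Big(4^{r+1}\sum_e\kappa_es_ef_e^4\Big)^{1/4}.$$

This is summable in $r$. The initial draws are handled by the same inequality, and (2.2) follows. □

### 3.1. Proof of Claim 1

Let $Q'$ be a child of $Q$, and let $z$ be their common corner. Contracting $Q$ toward $z$ gives

$$u(Q')-u(Q)=-\frac1{|Q|}\int_{1/2}^1\!\int_Q\langle y-z,\nabla U(z+t(y-z))\rangle\,dy\,dt .$$

After a change of variables, this is the integral of $\nabla U$ against a vector field supported in $Q$ and bounded by $C\ell(Q)^{1-d}$. Adding these fields along the chain from $P$ to $P'$, we obtain

$$u(P')-u(P)=\int\langle\psi,\nabla U\rangle,\qquad|\psi|^2\le C\sum_{i\le j<i'}\ell(Q_j(x))^{2-2d}\,\mathbf 1_{Q_j(x)}. \tag{3.3}$$

For $d\ge2$ the bound holds because the numbers $\ell(Q_j(x))^{1-d}$ increase geometrically. For $d=1$, take $\psi$ to be the difference of the uniform distribution functions on $P$ and $P'$, so that $|\psi|\le\mathbf 1_P$.

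Give the $q$th measurement of the $t$th draw from $e$ the label $(e,t,q)$. Let $H_r(P,P')$ be the median over $q=1,\dots,31$ of

$$\sum_{e\subset P}\frac{|e|}{4^rs_e}\sum_{t\le4^rs_e}\langle\psi(X_{e,t,q}),Y_{e,t,q}\rangle. \tag{3.4}$$

Condition on the history just before $X_{e,t,q}$ is generated. The corresponding inner product is the sum of three terms:

- the average of $\langle\psi,\nabla U\rangle$ over $e$;
- a bias of size at most $b\sup_e|\psi|$;
- a martingale difference of conditional variance at most $\tau^2\sup_e|\psi|^2$.

In (3.4) the first terms add up to $u(P')-u(P)$. By (3.3), the biases contribute at most $b\sum_e|e|\sup_e|\psi|\le Cb\,\ell(P)$.

Let $M_q$ be the weighted sum of the martingale differences, omitting labels that are never measured. The deterministic variance bounds of all its possible terms add up to

$$\Sigma=\tau^24^{-r}\sum_{e\subset P}\frac{|e|^2}{s_e}\sup_e|\psi|^2\le C\tau^24^{-r}V.$$

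Define $Z_r(P,P')$ as the median of $|M_1|,\dots,|M_{31}|$. The error bound in the claim then holds.

To bound the moment, let $M_q(k)$ be the partial sum after $k$ measurements. Let $\Sigma_q(k)$ be the sum of the variance bounds of its terms not yet measured. For any set $\mathcal S$ of indices,

$$\prod_{q\in\mathcal S}\big(M_q(k)^2+\Sigma_q(k)\big)$$

is a nonnegative supermartingale. Indeed, the next label is determined by the past, at most one factor changes, and the conditional mean of that factor does not increase. Hence $E\prod_{q\in\mathcal S}M_q^2\le\Sigma^{|\mathcal S|}$. At least 16 of the $|M_q|$ are no smaller than their median, so

$$EZ_r(P,P')^{32}\le\sum_{|\mathcal S|=16}E\prod_{q\in\mathcal S}M_q^2\le\binom{31}{16}\Sigma^{16}.\qquad\square$$

### 3.2. Proof of Claim 2

Call a cube $Q_j(e)$ *relevant* if $j<L$ and it contains a candidate. To a relevant cube $Q$ attach the interval

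$$[\,t(Q),\,t(Q)+w(Q)/v\,)\subset[0,1),$$

where $v\,t(Q)$ is the sum of $w$ over the strict ancestors of $Q$. Along a chain of cubes these intervals are consecutive. In each one, fix a half-open dyadic subinterval $K(Q)$ of length at least $w(Q)/(4v)$.

For a cell $e$ and a dyadic interval $K\subset[0,1)$, let

$$B(e,K)=\{j:\ Q_j(e)\text{ is relevant and }K(Q_j(e))\subset K\}.$$

This is a block of consecutive indices, and the sum of $w(Q_j(e))$ over it is at most $4v|K|$. If the block is $\{i,\dots,j\}$, let $Z_r^*(e,K)$ be the maximum of $Z_r(Q_i(e),P')$ over the $2^d$ children $P'$ of $Q_j(e)$. If it is empty, put $Z_r^*(e,K)=0$. Define

$$\zeta_r(e)=2\sum_{k\ge0}\max_{|K|=2^{-k}}Z_r^*(e,K).$$

Claim 1 gives

$$\|\zeta_r(e)\|_{32}\le C\tau2^{-r}\sqrt v\,\sum_{k\ge0}2^{k/32}2^{-k/2}\le C\tau2^{-r}\sqrt v .$$

Now fix a moment and a candidate $x$. For $j<L$, consider the least rank of a cell in $Q_j(x)$. It is nondecreasing in $j$, and we let $I(x)$ be its set of values. For $r\in I(x)$ it equals $r$ on a range $i_r\le j\le j_r$. Choose $e_r(x)$ to be a cell of rank $r$ in $Q_{j_r}(x)$.

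The intervals attached to $Q_{i_r}(x),\dots,Q_{j_r}(x)$ together form an interval. Its maximal dyadic subintervals $K$ are disjoint, and there are at most two of each length. The corresponding nonempty blocks $B(x,K)$ partition $\{i_r,\dots,j_r\}$. For each such block $\{i,\dots,j\}$, the estimate $H_r(Q_i(x),Q_{j+1}(x))$ is available. Let $\hat u(x)$ be the sum of these estimates over all blocks and all $r\in I(x)$.

The estimated differences telescope to $u(x)-u(\Gamma)$. The bias terms total at most $Cb\,\ell(\Gamma)$, because distinct blocks start at distinct levels. The terms $Z_r$ belonging to a given $r$ total at most $\zeta_r(x)$.

Finally, $x$ and $e_r(x)$ lie in the same cubes $Q_j$ for $j\le j_r$. Hence $B(e_r(x),K)=B(x,K)$ for the intervals $K$ just used. Since $Z_r^*$ allows any child at the last step, the same terms also total at most $\zeta_r(e_r(x))$. This proves (3.1). □

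## 4. Proof of Lemma 2

The procedure discards cubes in phases $i=0,\dots,J$. Discarded cubes must still be measured, since the surviving ones are compared by integrating across them. We sample them sparingly, at a price reflecting how early they were discarded. The search region starts large and shrinks, which removes the need to know $R$.

Set

$$\varepsilon_i=4^{-i},\qquad\theta_i=2^{-3(J-i)/4},\qquad\Lambda_i=2^{(\bar d-2)i+2J},$$

$$m_i=\Big\lfloor\frac{J-i}{8d}\Big\rfloor,\qquad\Gamma_i=[-2^{m_i},2^{m_i})^d .$$

Let $P_j(y)$ be the standard dyadic cube of side $2^{-j}$ containing $y$. Condition (A1) with $M=1$ gives $|\nabla U|^2\le2\Delta$, so $\sqrt\Delta$ is 1-Lipschitz. Consequently

$$u(P_j(x^*))\le d\varepsilon_j,\qquad\sup_{P_j(y)}\Delta\le2u(P_j(y))+2d\varepsilon_j. \tag{4.1}$$

Phase $i$ begins with a nonempty family $\mathcal A_i$ of dyadic cubes of side $2^{-i}$ in $\Gamma_i$. The family $\mathcal A_0$ consists of all dyadic unit cubes of $\Gamma_0$, and every member of $\mathcal A_{i+1}$ will be a child of a member of $\mathcal A_i$.

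In phase $i$, for $y\in\Gamma_i$, let $j(y)$ be the largest $j\le i$ with $P_j(y)\in\mathcal A_j$. For $j\le i$ and $P\in\mathcal A_j$ with $P\subset\Gamma_i$, put

$$a(P)=\frac1{|P|}\int_P4^{\,j-j(y)}dy,\qquad S(y)=\sum_{j=0}^{j(y)}a(P_j(y)).$$

The design of the phase divides $\Gamma_i$ into cells of side $2^{-i}$, on which $j(\cdot)$ and $S(\cdot)$ are constant. Its prices and sample sizes are

$$\kappa_e=4^{\,i-j(e)},\qquad s_e=\big\lceil\Lambda_i|e|\,4^{j(e)}(1+S(e))^2\big\rceil. \tag{4.2}$$

The phase has three steps, each using new draws.

1. Apply Lemma 1(b) with candidates $\mathcal A_i$, obtaining $\hat P_i$. If $i=J$, stop.
2. Let $\mathcal A_i'$ consist of the members of $\mathcal A_i$ inside $\Gamma_{i+1}$. If it is empty, stop. Otherwise apply Lemma 1(b) with candidates $\mathcal A_i'$, obtaining $\hat P_i'$.
3. Apply Lemma 1(a) with candidates $\mathcal A_i$. Say that $P\in\mathcal A_i'$ *passes* if $\tilde u(P)\le\tilde u(\hat P_i)+(d+1)\varepsilon_i$. If $\hat P_i'$ does not pass, stop. Otherwise let $\mathcal A_{i+1}$ consist of the children of all passing cubes.

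On stopping in phase $i$, return $\hat P=\hat P_i$ and regard all later families as empty. Quantities belonging to steps that are not executed are set to zero.

**CLAIM 3.** *In phase $i$ we have $\int_{\Gamma_i}(1+S)^4\le C|\Gamma_i|$, with $C$ depending only on $d$. Moreover, Lemma 1 applies in each step, conditionally on the past, with $\eta\le C\theta_i\varepsilon_i$.*

**CLAIM 4.** *We have $E\,u(\hat P)\le C\varepsilon_J$. For each $y\in\Gamma_i$, the phase $i$ variable $F_i(y)=4^{j(y)}\sup_{P_i(y)}\Delta$ satisfies $\|F_i(y)\|_8\le C4^{m_i}$.*

These claims imply the lemma as follows. Since $\Lambda_i|e|\ge1$, the ceiling in (4.2) at most doubles its argument. Thus

$$\kappa_es_e\le2\cdot4^i\Lambda_i\int_e(1+S)^2,\qquad T\le C4^i\Lambda_i|\Gamma_i|.$$

The definitions also give

$$\Lambda_i|\Gamma_i|4^{m_i}\le2^d\,2^{i-J}\,2^{\bar dJ}. \tag{4.3}$$

Phase $i$ makes at most $7T$ draws. Summing over $i$ gives the required bound on the number of measurements, with a constant depending only on $d$.

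At every point of a cell $e$ we have $\Delta\le4^{-i}\kappa_eF_i(e)$. Use (2.2) for steps 1 and 2 and Hölder's inequality for step 3. The sum of $\Delta(X_k)$ over phase $i$ is then at most

$$C4^{-i}T^{3/4}\Big(4^i\Lambda_i\int_{\Gamma_i}(1+S)^2F_i^4\Big)^{1/4}\le C\Lambda_i|\Gamma_i|\Big(\frac1{|\Gamma_i|}\int_{\Gamma_i}F_i^8\Big)^{1/8},$$

where the last step uses the Cauchy–Schwarz inequality and Claim 3. By Claim 4 and (4.3), the expectation is at most $C2^{i-J}2^{\bar dJ}$. Summing over $i$ proves the lemma. □

### 4.1. Proof of Claim 3

Let $\mathcal T$ be the collection of members of $\mathcal A_0,\dots,\mathcal A_i$ inside $\Gamma_i$. For $P\in\mathcal T$ we have the Carleson packing estimate

$$\sum_{P'\in\mathcal T,\ P'\subseteq P}a(P')|P'|\le\int_P\sum_{j=0}^{j(y)}4^{\,j-j(y)}dy\le\tfrac43|P|. \tag{4.4}$$

Expand $S^4$ as a sum over nested quadruples of cubes, and apply (4.4) four times, starting with the smallest cube. This gives $\int_{\Gamma_i}S^4\le4!\,(4/3)^4|\Gamma_i|$, which proves the first assertion.

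For $P\in\mathcal T$, let $S_P$ be the sum of $a$ over $P$ and its ancestors in $\mathcal T$. Then $S\ge S_P$ on $P$. By (2.1) and (4.2),

$$w(P)\le\frac{\ell(P)^{4-d}}{\Lambda_i}\,\frac{a(P)}{(1+S_P)^2}\le4^{-i-J}\frac{a(P)}{(1+S_P)^2}.$$

Along any chain, the last fractions sum to at most $\int_0^\infty(1+t)^{-2}dt=1$. The remaining ancestors $Q$ of a candidate have side greater than one and satisfy $w(Q)\le\ell(Q)^{2-d}/\Lambda_i\le\ell(Q)4^{-i-J}$. Therefore $v\le C2^{m_i}4^{-i-J}$.

On $\Gamma_i$ we may take $\tau\le C2^{m_i}$ and $b=4^{-J}$. Hence $\eta\le C4^{m_i}2^{i-J}\varepsilon_i$. Since $4^{m_i}\le2^{(J-i)/4}$, this is at most $C\theta_i\varepsilon_i$. □

### 4.2. Proof of Claim 4

If $x^*\notin\Gamma_0$, then $J\le C$ and $\Delta\le C$ on $\Gamma_0$, so the claim is immediate. Assume $x^*\in\Gamma_0$.

For $P\in\mathcal A_i'$, let $\delta_i(P)$ be the absolute error of $\tilde u(P)-\tilde u(\hat P_i)$ as an estimate of $u(P)-u(\hat P_i)$. Put $\delta_i(P)=0$ for other cubes. Define

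$$\rho_i=\Big(u(\hat P_i)-\min_{\mathcal A_i}u\Big)+\Big(u(\hat P_i')-\min_{\mathcal A_i'}u\Big)+\delta_i(\hat P_i')+\delta_i(P_i(x^*)).$$

The cubes $\hat P_i$ and $\hat P_i'$ are chosen before step 3 begins. Lemma 1 and Claim 3 therefore give, for each fixed $y$,

$$\|\rho_i\|_{32}+\|\delta_i(P_i(y))\|_{32}\le C\theta_i\varepsilon_i. \tag{4.5}$$

If phase $i+1$ is reached, then $\hat P_i'$ has passed, and one of its children has average at most $u(\hat P_i')$. Hence

$$\min_{\mathcal A_{i+1}}u\le\min_{\mathcal A_i}u+(d+1)\varepsilon_i+\rho_i. \tag{4.6}$$

For $l<J$, let $\Omega_l$ be the event that the minimizer is lost in phase $l$, meaning that $P_l(x^*)\in\mathcal A_l$ and $P_{l+1}(x^*)\notin\mathcal A_{l+1}$. On $\Omega_l$, (4.1) and (4.6) show that every executed phase $i\ge l$ satisfies

$$u(\hat P_i)\le G_l:=\sum_{k=l}^J\big((2d+1)\varepsilon_k+\rho_k\big).$$

By (4.5), $\|G_l\|_{32}\le C\varepsilon_l$.

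Suppose first that $x^*\in\Gamma_{l+1}$. On $\Omega_l$, either $P_l(x^*)$ or $\hat P_l'$ fails to pass. Since $u(\hat P_l)\ge0$ and $u(P_l(x^*))\le d\varepsilon_l$, either failure forces $\rho_l>\varepsilon_l$. Hölder's inequality and (4.5) yield

$$\|\mathbf 1_{\Omega_l}G_l\|_8\le\|\rho_l/\varepsilon_l\|_{32}^3\,\|G_l\|_{32}\le C\theta_l^3\varepsilon_l=C2^{-(J-l)/4}\varepsilon_J .$$

If instead $x^*\notin\Gamma_{l+1}$, then $J-l\le C$, and the same final bound follows from $\|G_l\|_8\le C\varepsilon_l$. Thus $G=\sum_l\mathbf 1_{\Omega_l}G_l$ satisfies $\|G\|_8\le C\varepsilon_J$.

Whether or not the minimizer has been lost, every executed phase satisfies

$$u(\hat P_i)\le d\varepsilon_i+\rho_i+G. \tag{4.7}$$

If the procedure stops before phase $J$, some $\Omega_l$ has occurred and $u(\hat P)\le G$. In all cases, then, $u(\hat P)\le d\varepsilon_J+\rho_J+G$. This proves the first assertion.

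For the second, if $j(y)=0$ then $F_i(y)\le\sup_{\Gamma_i}\Delta\le C4^{m_i}$. If $j(y)=j+1\ge1$, then $P_j(y)$ passed in phase $j$, so

$$u(P_j(y))\le u(\hat P_j)+(d+1)\varepsilon_j+\delta_j(P_j(y)).$$

With (4.1) and (4.7), this gives in both cases

$$F_i(y)\le C4^{m_i}+C\sum_{j<i}\frac{\rho_j+\delta_j(P_j(y))+G}{\varepsilon_j}.$$

The sum has $L^8$ norm at most $C\sum_{j\le J}(\theta_j+\varepsilon_J/\varepsilon_j)\le C$. □

## 5. Proof of Lemma 3

Fix a smooth $U_0\ge0$ that vanishes on $[-R,R]^d$ and has an $M/2$-Lipschitz gradient. It may be chosen to grow quadratically, so the lower bounds also hold for coercive functions. Fix a smooth function $\varphi$ with $0\le\varphi\le1$, equal to one for $|x|\le R/16$ and to zero for $|x|\ge R/8$.

Fix an algorithm. Let $P_U$ be the law of its run when the $\xi_k$ are independent centered Gaussian vectors with covariance $(M^2k^\gamma/d)I$. The chain rule for relative entropy gives

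$$\mathrm{KL}(P_U\|P_{U'})=\frac d{2M^2}\sum_{k=1}^nk^{-\gamma}\,E_U|\nabla(U-U')(X_k)|^2. \tag{5.1}$$

*The bound $r_d(N)$, where $N=n^{1-\gamma}$.* Let $L=\lceil\frac18\log_2N\rceil$ and $h=N^{-1/(d+2)}$, and put

$$f(x)=\begin{cases}\varphi(x),&d=1,\\ L^{-1}\sum_{j=0}^{L-1}\varphi(2^jx),&d=2,\\ \varphi(x/h),&d\ge3.\end{cases}$$

The integral $\int|\nabla f|^2$ is at most $C$, $C/L$, and $Ch^{d-2}$, respectively. For $d=2$ this holds because the gradients of the summands are supported on annuli with disjoint interiors. In every case,

$$Nr_d(N)^2\int|\nabla f|^2\le C,\qquad r_d(N)\sup\|\nabla^2f\|\le C. \tag{5.2}$$

Let $\varepsilon=\alpha r_d(N)$ and $U_z=U_0-\varepsilon f(\cdot-z)$, where $z$ is uniform on $[-R/2,R/2]^d$. For a small constant $\alpha$, each $U_z$ satisfies (A1), and

$$U_z(x)-\min U_z\ge\varepsilon\big(1-f(x-z)\big). \tag{5.3}$$

For every $x$, the average of $f(x-z)$ over $z$ is at most $1/4$. By (5.1) and (5.2), the average of $\mathrm{KL}(P_{U_0}\|P_{U_z})$ is at most $C\alpha^2$. For small $\alpha$, Pinsker's inequality bounds the average total variation distance by $1/4$. The average of $E_{U_z}f(\hat X_n-z)$ is therefore at most $1/2$. By (5.3), some $U_z$ has expected error at least $\varepsilon/2$.

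*The bound $n^{-\beta}$.* Use the same family with $f=\varphi$ and $\varepsilon=\alpha n^{-\beta}$, and let $\xi_k=\varepsilon\nabla\varphi(X_k-z)$ for $k\le n$. Condition (A2) holds for small $\alpha$. Every measurement equals $\nabla U_0(X_k)$, so $\hat X_n$ is independent of $z$. By (5.3), the average error is at least $3\varepsilon/4$.

*The bound $n^{-1/3}$.* Return to Gaussian noise, with $\gamma=0$. Let $z=(R/2,0,\dots,0)$ and

$$U_\pm(x)=U_0(x)-\alpha\varphi(x-z)-\alpha\varphi(x+z)\mp\varepsilon\varphi\big((x-z)/2\big),\qquad0<\varepsilon\le\alpha,$$

where $\alpha$ is small enough for (A1). Put

$$B=\{|x-z|\le R/8\},\qquad A=\{R/8<|x-z|<R/4\}.$$

The gradients of $U_+$ and $U_-$ differ only on $A$. The excess of $U_+$ over its minimum is at least $\varepsilon$ outside $B$ and at least $\alpha$ on $A$. The excess of $U_-$ is at least $\varepsilon$ on $B$.

Suppose that the expected average excess under $U_+$ is at most $\varepsilon/4$. Then the expected fraction of measurements in $B$ is at least $3/4$, and the expected number in $A$ is at most $n\varepsilon/(4\alpha)$. By (5.1),

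$$\mathrm{KL}(P_{U_+}\|P_{U_-})\le Cn\varepsilon^3.$$

Take $\varepsilon=cn^{-1/3}$ with $c$ so small that the total variation distance is at most $1/4$. Under $U_-$ the expected fraction in $B$ is then at least $1/2$, so the expected average excess is at least $\varepsilon/2$. In either case the worst expected average excess is at least $\varepsilon/4$. □

We close with two comments. First, if $\gamma>1$, then $\sum k^{-\gamma}<\infty$. The first argument of this section, with $f=\varphi$ and a fixed small $\varepsilon$, then shows that $\mathcal E_n$ stays bounded away from zero. The exponent $1$ in the variance condition of [1] is thus also the threshold for uniform consistency among all algorithms. Second, the procedures constructed here store their measurements and are not of the form (1.2). We do not know whether a recursion with bounded memory can attain the same rates.
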